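# Stability & Generalisation of Gradient Descent for ReLU Networks without Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that Gradient Descent (GD) on shallow ReLU networks is algorithmically stable, a problem left open by Richards and Kuzborskij (2021). Suppose that the inputs do not concentrate near the hyperplanes of the neurons. Then, for a smooth Lipschitz convex loss, the generalisation gap after $T$ steps of size $\eta$ is $O(\eta T/n)$, as in a convex problem, once the width is of order $(\eta T)^3$. This width depends on neither the sample size nor the dimension, and the initialisation need not be random. We deduce an oracle inequality for the risk.

The proof reverses the usual implication: stability forces the empirical risk to be almost smooth at the iterates. The same argument gives an $O(1/n)$ gap over bounded horizons at every width, including the mean-field scaling. It also applies to general piecewise smooth losses, and in the convex case it removes the $\eta\sqrt T$ term that is unavoidable in the worst case. Lower bounds show that neither the condition on the inputs nor a polynomial width can be dropped.

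## 1 Introduction

A learner observes examples $S=(z_1,\dots,z_n)$, $z_i=(x_i,y_i)$, drawn independently from an unknown distribution, with inputs in the unit ball of $\mathbb R^d$. For a smooth convex loss $\ell$, the *risk* and the *empirical risk* of a predictor $f_W$ are
$$
\mathcal L(W)=\mathbf E\,\ell(f_W(x),y),\qquad \mathcal L_S(W)=\frac1n\sum_{i=1}^n\ell(f_W(x_i),y_i).
$$
Our predictor is the *shallow ReLU network*
$$
f_W(x)=\sum_{k=1}^m u_k\,\phi(\langle w_k,x\rangle),\qquad \phi(a)=\max\{a,0\},
$$
with fixed output weights $u_k=\pm1/\sqrt m$. The columns $w_k$ of $W$ are trained by $T$ steps of GD, $W_{t+1}=W_t-\eta\nabla\mathcal L_S(W_t)$, with the convention $\phi'(a)=\mathbf 1\{a>0\}$. We call $\tau=\eta T$ the *horizon* and $\epsilon^{\rm Gen}(W)=\mathcal L(W)-\mathcal L_S(W)$ the *generalisation gap*.

Two tools dominate the analysis of such networks. Uniform convergence bounds the gap through the distance from initialisation, at a rate no faster than $n^{-1/2}$ (Daniely and Granot, 2024; Lei and Xie, 2026). Neural Tangent Kernel (NTK) arguments compare a randomly initialised network with its linearisation (Du et al., 2019; Arora et al., 2019; Ji and Telgarsky, 2020; Zhou et al., 2026).

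A third tool is *algorithmic stability* (Bousquet and Elisseeff, 2002). On a smooth Lipschitz convex problem, one example moves the output of GD by $O(\tau/n)$, and the expected gap has the same order (Hardt et al., 2016). Richards and Kuzborskij (2021) carried this over to shallow networks with the square loss and twice differentiable activations. For $m\gtrsim\tau^3$ they proved
$$
\mathbf E\,\epsilon^{\rm Gen}(W_T)\lesssim\frac\tau n\Big(1+\frac\tau n\Big)\mathbf E\bar{\mathcal L}_S,\qquad \bar{\mathcal L}_S=\frac1T\sum_{t<T}\mathcal L_S(W_t).\tag{1}
$$
Their proof uses a lower bound on the Hessian, and they left the ReLU case open.

For ReLU there is no such bound. The gradient jumps whenever a training input crosses the hyperplane $\langle w_k,x\rangle=0$, which we call the *kink* of neuron $k$. An arbitrarily small perturbation can cause one crossing, which causes further crossings. Non-smoothness is harmful even for convex losses, where the worst-case stability of GD is
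$$
\Theta\big(\eta\sqrt T+\tau/n\big)\tag{2}
$$
(Bassily et al., 2020). This does not vanish as $n\to\infty$, and GD can indeed overfit (Amir et al., 2021). Is GD on a ReLU network nevertheless stable?

## 2 Our Contributions

We show that it is, provided that a *fresh* input is unlikely to be close to a kink:
$$
\mathbf P\big(|\langle w,x\rangle|\le\varepsilon\big)\le B\varepsilon\tag{3}
$$
for all weights $w$ that a neuron can reach. Many continuous input distributions satisfy (3) with a dimension-free $B$. Any distribution does after one random coordinate is appended to the input (Section 3.1). With $G$ the Lipschitz constant of the loss, our bounds for networks are governed by
$$
\kappa=\frac{BG\,\tau^{3/2}}{\sqrt m}.\tag{4}
$$

### 2.1 Generalisation Gap

Theorem 1 shows that, at every width,
$$
|\mathbf E\,\epsilon^{\rm Gen}(W_T)|\le Ce^{C\kappa}\,\frac{G^2\tau}{n}.\tag{5}
$$
Thus ReLU networks attain the convex rate when $m\gtrsim B^2G^2\tau^3$, the same order of width as in (1). In that regime we also recover (1) itself, with $\bar{\mathcal L}_S$ replaced by $\bar{\mathcal L}_S+G^2\kappa$. The stability bound holds simultaneously for the deletion of every subset of the sample, which also gives a high-probability bound (Corollary 3).

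Activation patterns are not frozen in this regime. On the order of $n\tau/\sqrt m$ inputs may cross each kink during training, and $n$ is arbitrary. Charging all these crossings to the perturbation, as NTK proofs do, would require $m\gtrsim n^2\tau^2$.

**Mean-field scaling.** Consider the network $m^{-1}\sum_k\pm\phi(\langle v_k,x\rangle)$ trained with step size $m\eta$. By homogeneity, this is our network with $w_k=v_k/\sqrt m$. If the $v_k$ satisfy (3) with constant $B_0$, then $\kappa=B_0G\tau^{3/2}$. So (5) is $O(1/n)$ over bounded horizons, uniformly in $m$, although every neuron may move by a constant amount.

### 2.2 Risk Bounds with and without Label Noise

Following Richards and Kuzborskij (2021), define the oracle
$$
\Delta_S=\inf_U\Big\{\mathcal L_S(U)+\frac{\|U-W_0\|_F^2}{\tau}\Big\}.
$$
For small $\kappa$ and $\tau\le n$, Corollary 1 gives
$$
\mathbf E\,\mathcal L(W_T)\le\Big(1+C\frac\tau n\Big)\mathbf E\Delta_S+CG^2\kappa\,\frac\tau n.\tag{6}
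$$
Take $B,G=O(1)$ and any fixed network $U$ with bounded risk and at bounded distance from $W_0$. With $\tau=\sqrt n$ and $m\gtrsim n^{3/2}$, the expected risk is at most $\mathcal L(U)+O(n^{-1/2})$. These are the rate and the width obtained for smooth activations by Lei et al. (2022). If $\mathcal L(U)=0$, then $\tau=n$ and $m\gtrsim n^5$ give risk $O(1/n)$. Corollary 2 treats the square loss.

### 2.3 Beyond Shallow Networks

Theorem 2 concerns any piecewise smooth loss whose kinks satisfy the analogue of (3). GD is then as stable as on a smooth loss, with the smoothness constant increased by $O(BG)$. For convex losses and step sizes of order $1/\sqrt T$, the first term of (2) disappears.

### 2.4 Future Directions and Limitations

Some assumption on the inputs is necessary. Without one, the gap can be of order $n^{-1/2}$ after four steps, at any width (Proposition 1). Gaussian initialisation does not replace the assumption, since mean-square stability of order $1/n$ then requires $m\gtrsim n^2$ (Proposition 2).

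We do not determine the optimal width. For constant $B$, the rate $\tau/n$ holds when $m\gtrsim\tau^3$ and can fail when $m\lesssim\tau^2/\log^2n$. The square loss with unbounded residuals needs a higher power of $\tau$ in our proof. We claim no separation from kernel methods. Stochastic GD and width-free bounds for deep networks remain open.

## Notation

The letters $c,C,n_0$ denote positive universal constants. Unless stated otherwise, $W_0$ and $u$ are fixed and expectations are over the sample. We write $\|X\|_{L^r}=(\mathbf E|X|^r)^{1/r}$.

For $J\subseteq[n]$, let $W_t^J$ be the GD iterates on $\frac1n\sum_{j\notin J}\ell(f_W(x_j),y_j)$, started from $W_0$, with columns $w^J_{k,t}$. The normalisation remains $1/n$. Let $W_t^{(i)}$ be the iterates when $z_i$ is replaced by an independent copy.

## 3 Main Results and Proof Sketch

### 3.1 Main Results

**Assumption 1 (Loss and step size).** The loss $\ell(a,y)$ is non-negative and convex in $a$. Its derivative $\ell'$ in $a$ is $1$-Lipschitz, and $|\ell'|\le G$. Moreover $\mathcal L(W_0)<\infty$, $\eta\le1/4$ and $\tau\ge1$.

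This covers the logistic and Huber losses.

**Assumption 2 (Inputs).** Almost surely $\|x\|\le1$. Inequality (3) holds for all $\varepsilon>0$ and all $w$ within distance $G\tau/\sqrt m$ of a column of $W_0$.

Here are two examples.

- Suppose that $\langle v,x\rangle$ has density at most $\nu\sqrt d$ for every unit vector $v$. This holds with $\nu=1$ for the uniform distribution on the sphere when $d\ge3$. If $\|w_{k,0}\|\ge\sqrt d/2$ for all $k$ and $G\tau/\sqrt m\le\sqrt d/4$, we may take $B=8\nu$. Standard Gaussian weights meet the norm condition with probability at least $1-me^{-d/4}$.
- Let $x$ have any distribution, and use the input $(x,\xi)/\sqrt2$, where $\xi$ is independent and uniform on $[-1,1]$. If the last row of $W_0$ has entries $\pm1$ and $G\tau/\sqrt m\le1/2$, we may take $B=3$.

Set $\kappa_0=1/224$. The first result replaces the missing Hessian bounds.

**Lemma 1 (Smoothness and curvature at the iterates).** *Under Assumptions 1 and 2, let $\kappa\le\kappa_0$. There are random variables $\zeta_t\ge0$ with $\mathbf E\zeta_t^2\le CG^2\kappa/n^2$ such that, for all $t\le T$ and all $U$, writing $D=\|U-W_t\|_F$,*
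$$
-\frac{D^2}{8\tau}-\zeta_tD\ \le\ \mathcal L_S(U)-\mathcal L_S(W_t)-\langle\nabla\mathcal L_S(W_t),U-W_t\rangle\ \le\ \frac58D^2+\zeta_tD .
$$

The proof is in Appendix A.

**Theorem 1 (Stability and generalisation).** *Let Assumptions 1 and 2 hold.*

*(a) For every $m$ there is a random variable $Y$, with $\|Y\|_{L^r}\le Cre^{112\kappa}$ for all $r\ge2$, such that*
$$
\|W_T-W_T^J\|_F\le Y\,\frac{G\tau|J|}{n}\qquad\text{for all }J\subseteq[n].
$$
*Consequently $|\mathbf E\,\epsilon^{\rm Gen}(W_T)|\le Ce^{112\kappa}G^2\tau/n$.*

*(b) If $\kappa\le\kappa_0$, then*
$$
\frac1n\sum_{i=1}^n\mathbf E\|W_T-W_T^{(i)}\|_F^2\le C\frac{\tau^2}{n^2}\big(\mathbf E\bar{\mathcal L}_S+G^2\kappa\big),
$$
$$
|\mathbf E\,\epsilon^{\rm Gen}(W_T)|\le C\frac\tau n\Big(1+\frac\tau n\Big)\big(\mathbf E\bar{\mathcal L}_S+G^2\kappa\big).
$$

The proof is in Appendix C. We next bound the training error by the oracle.

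**Lemma 2 (Optimisation error).** *In the setting of Lemma 1, let $Z=\eta\sum_{t<T}\zeta_t^2$, so that $\mathbf EZ\le CG^2\kappa\tau/n^2$. Then*
$$
\mathcal L_S(W_T)\le\Delta_S+6Z,\qquad \mathcal L_S(W_T)\le\bar{\mathcal L}_S+Z,\qquad\bar{\mathcal L}_S\le3\Delta_S+10Z,
$$
*and $\|W_t-W_0\|_F^2\le2\tau(\mathcal L_S(W_0)+Z)$ for all $t\le T$.*

The proof is in Appendix B. The next three corollaries are proved in Appendix F.

**Corollary 1 (Oracle inequality).** *Under Assumptions 1 and 2, if $\kappa\le\kappa_0$ and $\tau\le n$, then (6) holds.*

**Corollary 2 (Square loss).** *Let $\ell(a,y)=\frac12(a-y)^2$, $\eta\le1/4$ and $1\le\tau\le n$. Suppose that $|y|\le C_0$ and $|f_{W_0}(x)|\le C_0$ almost surely. Let Assumption 2 and $\kappa\le\kappa_0$ hold for the value of $G$ specified below.*

*(a) If $|f_{W_t}(x_j)-y_j|\le G$ almost surely for all $j$ and $t\le T$, then Theorem 1(b) and (6) hold.*

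*(b) Without this condition, take $G=8C_0\sqrt\tau$. Then (6) holds for the risk of $f_{W_T}$ clipped to $[-C_0,C_0]$. The width requirement is $m\ge CB^2C_0^2\tau^4$, and the last term of (6) is $CBC_0^3\tau^4/(n\sqrt m)$.*

**Corollary 3 (High probability).** *Let Assumptions 1 and 2 hold, let $n\ge2$, and let $\psi(a,y)\in[0,1]$ be $1$-Lipschitz in $a$. With probability at least $1-\delta$, the generalisation gap of $f_{W_T}$ measured by $\psi$ is at most*
$$
Ce^{112\kappa}\frac{G\tau}{n}\log n\,\log^2\frac e\delta+C\sqrt{\frac{\log(e/\delta)}{n}}.
$$

Now consider a general iteration $w_{t+1}=w_t-\frac\eta n\sum_jg(w_t,z_j)$ in a Euclidean space, with any $\eta>0$. Define $w_t^J$ by omitting the terms with $j\in J$. In the next theorem, $\rho(w,z)$ plays the role of the distance from $w$ to the discontinuities of $g(\cdot,z)$.

**Theorem 2 (Piecewise smooth losses).** *Let $\rho(w,z)\ge0$ be $1$-Lipschitz in $w$. Suppose that, for all $w,w'$ within distance $G\tau$ of $w_0$:*

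1. *$\|g(w,z)\|\le G$;*
2. *$\|g(w,z)-g(w',z)\|\le\beta\|w-w'\|$ whenever $\|w-w'\|<\rho(w,z)$;*
3. *$\mathbf P(\rho(w,z)\le\varepsilon)\le B\varepsilon$ for all $\varepsilon>0$.*

*Let $\gamma=\beta+56BG$. Then*
$$
\Big\|\max_{J\ne\emptyset}\frac{\|w_T-w_T^J\|}{|J|}\Big\|_{L^2}\le C\frac{G\tau}{n}\,e^{3\gamma\tau}.
$$
*If $g(\cdot,z)$ is a subgradient of a convex loss, then $e^{3\gamma\tau}$ can be replaced by $e^{2\gamma^2\eta^2T}$.*

The proof is in Appendix D. For a deep ReLU network, take $\rho$ to be the smallest absolute pre-activation, divided by a common Lipschitz constant. The theorem then applies whenever the pre-activations have bounded densities, with constants that depend on the architecture.

In the convex case take $T=n$ and $\eta=1/(\gamma\sqrt n)$. The averaged iterate has optimisation error at most $\|w^\star-w_0\|^2/(2\tau)+\eta G^2/2$ against any $w^\star$. Its expected excess risk is therefore $O(n^{-1/2})$ after $n$ steps. Without an assumption on the kinks, order $n^2$ steps are necessary (Amir et al., 2021).

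We finish with two lower bounds, proved in Appendix E. Both use the Huber loss with $G=1$.

**Proposition 1.** *Let $n\ge n_0$, $\eta\le1/4$ and $\tau\ge1$, and suppose that*
$$
\Big(1+\frac{\eta B}{9\sqrt m}\Big)^{\lfloor T/2\rfloor}\ge2\sqrt n .
$$
*Then there are a distribution and an initialisation satisfying Assumption 2 for which $\mathbf E\,\epsilon^{\rm Gen}(W_T)\ge c\tau/\sqrt n$.*

**Proposition 2.** *Let $\eta=1/4$ and $T=4$. Let $W_0$ be standard Gaussian and let $u$ have independent uniform signs. There is a distribution such that, for all $m$ and $n\ge n_0$,*
$$
\mathbf E\|W_T-W_T^{(i)}\|_F^2\ge\frac{c}{n\sqrt m},
$$
*where the expectation includes the initialisation.*

### 3.2 Proof Sketch of Theorem 1

**Few points near the kinks imply stability.** Compare the runs with and without a set $J$ of examples. If we use the secant slopes of ReLU between the two runs, their difference evolves by a non-expansive step plus an error. For neuron $k$, the error comes from $J$ and from the inputs lying between the two positions of its kink. So we need to know that about $nB\varepsilon$ training inputs lie within $\varepsilon$ of each kink, down to scales below $1/n$.

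Condition (3) does not say this, because the kink was fitted to those inputs. A uniform bound over hyperplanes would allow an additional $d\log n$ inputs.

**Stability implies few points near the kinks.** Suppose that $q$ training inputs lie within $cq/(nB)$ of a kink. Delete them and retrain. By stability, they are almost as close to the new kink, which is independent of them. For a given set of $q$ inputs, this has probability $(Ccq/n)^q$. There are at most $(en/q)^q$ sets, so the total probability is exponentially small in $q$, in any dimension. When deletion moves the kink further, we delete only a fraction of the inputs and count how many such subsets there are.

**Closing the argument.** The unlikely events above are defined without reference to stability. The counts at time $t$ use stability at time $t$, which uses only the counts at earlier times. The two implications therefore combine in a deterministic induction. The excess counts are averaged over neurons and time, so no union bound over them is needed and no logarithm appears.

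## 4 Additional Related Literature

**Stability for neural networks.** Richards and Rabbat (2021) related the stability of GD to the negative eigenvalues of the Hessian. Later work reduced the width and treated stochastic GD (Lei et al., 2022), the logistic loss (Taheri and Thrampoulidis, 2024), and deeper networks (Wang et al., 2023; Taheri et al., 2024). All of these assume smooth activations. Stability bounds for non-smooth losses assume convexity or weak convexity and contain a term like the first one in (2) (Lei and Ying, 2020; Bassily et al., 2020; Lei, 2023). The empirical risk of a ReLU network is in general not weakly convex, and Katende (2025) gives a counterexample to uniform smoothness-based stability bounds for it. Our passage from parameter stability to the gap follows Lei and Ying (2020), and Appendix B adapts the oracle argument of Richards and Kuzborskij (2021).

**Leave-out and counting arguments.** Inductions over leave-one-out trajectories are standard in non-convex estimation (Ma et al., 2020). A union bound over omitted subsets recalls sample compression (Littlestone and Warmuth, 1986). Bounding an upper tail by counting subsets is also classical (Schmidt et al., 1995). Balcan et al. (2018) call piecewise Lipschitz functions *dispersed* when few of their discontinuities meet any small ball. We prove such a property only at the iterates, by deriving it from stability, and this is what removes the dimension.

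## A Smoothness and Curvature at the Iterates (Proof of Lemma 1)

For $h\in\mathbb R^m$ write $|h|_{\rm av}=(m^{-1}\sum_kh_k^2)^{1/2}$, and let $r_{j,t}=\ell'(f_{W_t}(x_j),y_j)$. We use the standard facts
$$
|f_W(x)-f_U(x)|\le\|W-U\|_F,\qquad \ell'^2\le2\ell,\qquad(\ell'(a)-\ell'(b))(a-b)\ge(\ell'(a)-\ell'(b))^2 .
$$

### A.1 Stability implies few points near a kink

**Lemma 3.** *Fix $B>0$, $K\ge0$ and $\Lambda\ge28$. For each $J\subseteq[n]$, let $\rho^J$ be a non-negative function of $z$ determined by $(z_j)_{j\notin J}$. Suppose that $\mathbf P_z(\rho^J(z)\le\varepsilon)\le B\varepsilon$ for all $\varepsilon>0$. Then there is a random variable $X\ge0$ with the following properties.*

*(i) For every sample and every $b\ge0$ such that*
$$
\Lambda nB\big(\rho^J(z_j)-\rho^\emptyset(z_j)\big)\le K|J|+b\qquad\text{for all }J\text{ and }j\in J,
$$
*we have $\#\{j:\rho^\emptyset(z_j)\le\varepsilon\}\le\max\{\Lambda nB\varepsilon,\,b,\,X\}$ for all $\varepsilon\ge0$.*

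*(ii) $\|X\|_{L^r}\le Cr(1+K)$ for $r\ge2$. If $K\le1$, then $\mathbf EX^2\le C/\Lambda$.*

*Proof.* Let $M=\max\{1,\lceil K\rceil\}$. Call a set $J$ of size $q\ge1$ a *witness* if
$$
\rho^J(z_j)\le\frac{5qM}{\Lambda nB}\qquad\text{for every }j\in J .
$$
Given the examples outside $J$, the function $\rho^J$ is fixed and these $q$ events are independent. The expected number of witnesses of size $q$ is therefore at most
$$
\binom nq\Big(\frac{5qM}{\Lambda n}\Big)^q\le\Big(\frac{5eM}{\Lambda}\Big)^q .
$$
Let $Q$ be the largest $q$ for which there are at least $M^q$ witnesses of size $q$, with $Q=0$ if there is no such $q$. By Markov's inequality,
$$
\mathbf P(Q=q)\le(5e/\Lambda)^q\le2^{-q}\qquad(q\ge1).
$$
Hence $\|Q\|_{L^r}\le Cr$ and $\mathbf EQ^2\le C/\Lambda$. Set $X=M-1+2MQ$. Part (ii) follows, since $M\le1+K$, and $M=1$ when $K\le1$.

For (i), let $N$ be the count, and suppose that $N>\max\{\Lambda nB\varepsilon,b,M-1\}$. Then $q=\lfloor N/M\rfloor$ is at least $1$, and $qM\le N\le2qM$. Let $J$ consist of any $q$ of the $N$ counted indices. For $j\in J$,
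$$
\Lambda nB\,\rho^J(z_j)\le\Lambda nB\varepsilon+Kq+b\le2N+qM\le5qM .
$$
So $J$ is a witness. There are $\binom Nq\ge(N/q)^q\ge M^q$ such sets. Thus $Q\ge q$, and $N\le2MQ\le X$. ∎

The variable $X$ does not depend on $b$. We may therefore apply (i) with a sample-dependent $b$.

### A.2 Few points near the kinks imply stability

Fix $J$ and define
$$
F^J_{k,t}=\#\big\{j\notin J:\phi'(\langle w_{k,t},x_j\rangle)\ne\phi'(\langle w^J_{k,t},x_j\rangle)\big\},\qquad h^J_{k,t}=\frac1G\sum_{j\in J}|r_{j,t}|+F^J_{k,t}.
$$

**Lemma 4.** *Under Assumption 1, for every sample and all $k$ and $t\le T$,*
$$
\|W_t-W_t^J\|_F\le\frac{G\eta}{n}\sum_{s<t}|h^J_s|_{\rm av},\tag{7}
$$
$$
\|w_{k,t}-w^J_{k,t}\|\le\frac{G\eta\sqrt\tau}{n\sqrt m}\sum_{s<t}\big(h^J_{k,s}+|h^J_s|_{\rm av}\big).\tag{8}
$$

*Proof.* Let $V_t=W_t-W_t^J$. Fix $t$ and $j\notin J$, and write $a=\langle w_{k,t},x_j\rangle$ and $a'=\langle w^J_{k,t},x_j\rangle$. Define the secant slope
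$$
s_{kj}=\frac{\phi(a)-\phi(a')}{a-a'}\in[0,1],
$$
with $s_{kj}=\phi'(a)$ if $a=a'$. In all cases,
$$
|\phi'(a)-s_{kj}|+|\phi'(a')-s_{kj}|=\mathbf 1\{\phi'(a)\ne\phi'(a')\}.\tag{9}
$$
Let $\Gamma_j$ be the matrix with columns $u_ks_{kj}x_j$. Then $f_{W_t}(x_j)-f_{W^J_t}(x_j)=\langle\Gamma_j,V_t\rangle$. Put
$$
r'_j=\ell'(f_{W_t^J}(x_j),y_j),\qquad e_j=r_{j,t}-r'_j,\qquad A_t=\frac1n\sum_{j\notin J}e_j\Gamma_j,\qquad\sigma_t^2=\frac1n\sum_{j\notin J}e_j^2 .
$$

Define $E_t$ by $V_{t+1}=V_t-\eta A_t-\eta E_t$. An example $j\in J$ contributes a vector of norm at most $|r_{j,t}|/(n\sqrt m)$ to column $k$ of $E_t$. An example $j\notin J$ contributes
$$
\frac{u_k}{n}\big[r_{j,t}(\phi'(a)-s_{kj})-r'_j(\phi'(a')-s_{kj})\big]x_j .
$$
By (9), column $k$ of $E_t$ has norm at most $Gh^J_{k,t}/(n\sqrt m)$. Hence $\|E_t\|_F\le G|h^J_t|_{\rm av}/n$.

Each column of $A_t$ has norm at most $\sigma_t/\sqrt m$, so $\|A_t\|_F\le\sigma_t$. Co-coercivity of $\ell'$ gives $\langle A_t,V_t\rangle\ge\sigma_t^2$. Since $\eta\le1$,
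$$
\|V_t-\eta A_t\|_F^2\le\|V_t\|_F^2-\eta\sigma_t^2 .
$$
Let $\Phi_t=(\|V_t\|_F^2+\eta\sum_{s<t}\sigma_s^2)^{1/2}$. By the triangle inequality,
$$
\Phi_{t+1}\le\Big(\|V_t-\eta A_t\|_F^2+\eta\sum_{s\le t}\sigma_s^2\Big)^{1/2}+\eta\|E_t\|_F\le\Phi_t+\eta\|E_t\|_F .
$$
Thus $\Phi_t$ is at most the right-hand side of (7), which proves (7).

For a single column,
$$
\|w_{k,t}-w_{k,t}^J\|\le\frac{\eta}{\sqrt m}\sum_{s<t}\sigma_s+\frac{G\eta}{n\sqrt m}\sum_{s<t}h^J_{k,s}.
$$
Cauchy–Schwarz gives $\eta\sum_{s<t}\sigma_s\le\sqrt\tau\,\Phi_t$. As $\tau\ge1$, this proves (8). ∎

### A.3 The induction

Let $N_{k,t}(\varepsilon)=\#\{j:|\langle w_{k,t},x_j\rangle|\le\varepsilon\}$.

**Lemma 5.** *Under Assumptions 1 and 2, fix $\Lambda\ge28$ and put $\theta=\Lambda\kappa$. There are random variables $p_{k,t}\ge0$ such that, for all $k$, $t\le T$, $\varepsilon\ge0$ and $J$,*
$$
N_{k,t}(\varepsilon)\le\max\{\Lambda nB\varepsilon,\ p_{k,t}\},\tag{10}
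$$
$$
F^J_{k,t}\le(e^{2\theta}-1)|J|+p_{k,t}.\tag{11}
$$
*Moreover $\big\||p_t|_{\rm av}\big\|_{L^r}\le Cre^{4\theta}$ for $r\ge2$. If $\theta\le1/8$, then $\mathbf E|p_t|_{\rm av}^2\le C/\Lambda$.*

*Proof.* Let $K_t=(1+2\theta/T)^t-1$. Then
$$
K_t=\frac{2\theta}{T}\sum_{s<t}(1+K_s)\le e^{2\theta}-1 .
$$
In every run, a neuron moves by at most $G\eta/\sqrt m$ per step. So Assumption 2 applies to each $w^J_{k,t}$. Let $X_{k,t}$ be the variable given by Lemma 3 for $\rho^J(z)=|\langle w^J_{k,t},x\rangle|$ and $K=K_t$. Define recursively
$$
b_{k,t}=\frac\theta T\sum_{s<t}\big(p_{k,s}+|p_s|_{\rm av}\big),\qquad p_{k,t}=b_{k,t}+X_{k,t}.
$$
We claim that, for every sample,
$$
\Lambda nB\,\|w_{k,t}-w_{k,t}^J\|\le K_t|J|+b_{k,t}\qquad\text{for all }k\text{ and }J.\tag{12}
$$

First suppose that (12) holds at time $t$. Since $\|x_j\|\le1$, Lemma 3(i) applies with $b=b_{k,t}$ and gives (10). An input counted by $F^J_{k,t}$ satisfies $|\langle w_{k,t},x_j\rangle|\le\|w_{k,t}-w^J_{k,t}\|$. Therefore
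$$
F^J_{k,t}\le\max\{K_t|J|+b_{k,t},\ p_{k,t}\}\le K_t|J|+p_{k,t}.
$$
This gives (11), and also $h^J_{k,t}\le(1+K_t)|J|+p_{k,t}$.

Claim (12) is trivial at $t=0$. Suppose that it holds at all times $s<t$. Multiply (8) by $\Lambda nB$ and use $\Lambda BG\eta\sqrt\tau/\sqrt m=\theta/T$. This yields
$$
\Lambda nB\,\|w_{k,t}-w_{k,t}^J\|\le\frac\theta T\sum_{s<t}\big(2(1+K_s)|J|+p_{k,s}+|p_s|_{\rm av}\big)=K_t|J|+b_{k,t},
$$
which completes the induction.

It remains to bound the moments. Let $\pi_t=\big\||p_t|_{\rm av}\big\|_{L^r}$ and $\chi=\max_{k,t}\|X_{k,t}\|_{L^r}$. Minkowski's inequality in $L^{r/2}$ gives $\big\||X_t|_{\rm av}\big\|_{L^r}\le\chi$. Hence
$$
\pi_t\le\chi+\frac{2\theta}{T}\sum_{s<t}\pi_s,\qquad\text{and so}\qquad\pi_t\le e^{2\theta}\chi .
$$
By Lemma 3(ii), $\chi\le Cre^{2\theta}$. If $\theta\le1/8$, then $K_t\le e^{1/4}-1<1$, so $\chi^2\le C/\Lambda$ for $r=2$. ∎

When $\kappa\le\kappa_0$ we may choose $\Lambda=1/(8\kappa)\ge28$. This gives
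$$
\theta=\frac18,\qquad e^{2\theta}-1<\frac12,\qquad\mathbf E|p_t|_{\rm av}^2\le C\kappa,\qquad\frac{\Lambda BG}{\sqrt m}\le\frac1{8\tau}.\tag{13}
$$

### A.4 Proof of Lemma 1

Choose $\Lambda$ as in (13) and set $\zeta_t=G|p_t|_{\rm av}/n$. Let $\varepsilon_k$ be the norm of column $k$ of $U-W_t$, and let
$$
R_j=f_U(x_j)-f_{W_t}(x_j)-\langle\nabla f_{W_t}(x_j),U-W_t\rangle .
$$
ReLU satisfies $|\phi(b)-\phi(a)-\phi'(a)(b-a)|\le|b-a|\,\mathbf 1\{|a|\le|b-a|\}$. By (10), (13) and Cauchy–Schwarz,
$$
\frac1n\sum_j|r_{j,t}R_j|\le\frac{G}{n\sqrt m}\sum_k\varepsilon_k\big(\Lambda nB\varepsilon_k+p_{k,t}\big)\le\frac{D^2}{8\tau}+\zeta_tD .
$$
Convexity and smoothness of $\ell$ give
$$
0\le\mathcal L_S(U)-\mathcal L_S(W_t)-\frac1n\sum_jr_{j,t}\big(f_U(x_j)-f_{W_t}(x_j)\big)\le\frac{D^2}2 .
$$
Combining the two displays, and using $\tau\ge1$, proves the lemma. ∎

## B Optimisation Error Bound (Proof of Lemma 2)

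Write $L_t=\mathcal L_S(W_t)$ and $g_t=\nabla\mathcal L_S(W_t)$. Apply the upper bound of Lemma 1 with $U=W_{t+1}$. Since $\frac58\eta\le\frac14$ and $\zeta_t\|g_t\|_F\le\frac14\|g_t\|_F^2+\zeta_t^2$,
$$
L_{t+1}\le L_t-\frac\eta2\|g_t\|_F^2+\eta\zeta_t^2.\tag{14}
$$
Hence $L_T\le L_t+Z$ for every $t$, and so $L_T\le\bar{\mathcal L}_S+Z$. Summing (14) also gives
$$
\|W_t-W_0\|_F^2\le\tau\eta\sum_{s<T}\|g_s\|_F^2\le2\tau(L_0+Z).
$$

Now fix $U$ and let $D_t=\|U-W_t\|_F$. The lower bound of Lemma 1, with $\zeta_tD_t\le D_t^2/(8\tau)+2\tau\zeta_t^2$, gives
$$
\langle g_t,U-W_t\rangle\le\mathcal L_S(U)-L_t+\frac{D_t^2}{4\tau}+2\tau\zeta_t^2 .
$$
Insert this and (14) into $D_{t+1}^2=D_t^2+2\eta\langle g_t,U-W_t\rangle+\eta^2\|g_t\|_F^2$. We obtain
$$
D_{t+1}^2\le\Big(1+\frac1{2T}\Big)D_t^2+2\eta\big(\mathcal L_S(U)-L_{t+1}\big)+6\tau\eta\zeta_t^2 .
$$
Multiply by $\lambda_t=(1+\frac1{2T})^{-t-1}\in[0.6,1]$ and sum over $t<T$. The distances telescope, so
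$$
\frac{\sum_t\lambda_tL_{t+1}}{\sum_t\lambda_t}\le\mathcal L_S(U)+\frac{D_0^2+6\tau Z}{1.2\,\tau}.
$$
Taking the infimum over $U$ bounds the left-hand side by $\Delta_S+5Z$. It follows that $L_T\le\Delta_S+6Z$ and $\frac1T\sum_{t=1}^TL_t\le2\Delta_S+10Z$.

Finally, $\ell(a,y)\le2\ell(b,y)+(a-b)^2$ implies $L_0\le2\mathcal L_S(U)+D_0^2$ for every $U$. Since $T\ge4\tau\ge4$, we get $L_0/T\le\Delta_S$. Therefore $\bar{\mathcal L}_S\le3\Delta_S+10Z$. ∎

## C Generalisation Gap Bound (Proof of Theorem 1)

Let $\mathcal S^2=\frac1n\sum_i\mathbf E\|W_T-W_T^{(i)}\|_F^2$. Deleting the $i$th example from the original or from the resampled data gives the same run. Hence
$$
\mathcal S^2\le\frac4n\sum_i\mathbf E\big\|W_T-W_T^{\{i\}}\big\|_F^2.\tag{15}
$$
As $W_T^{(i)}$ has the law of $W_T$ and is independent of $z_i$,
$$
\mathbf E\,\epsilon^{\rm Gen}(W_T)=\frac1n\sum_i\mathbf E\big[\ell(f_{W_T^{(i)}}(x_i),y_i)-\ell(f_{W_T}(x_i),y_i)\big].
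$$
Since $\ell$ is $G$-Lipschitz, the absolute value of this is at most $G\mathcal S$. Alternatively, smoothness, $\ell'^2\le2\ell$ and Cauchy–Schwarz give
$$
|\mathbf E\,\epsilon^{\rm Gen}(W_T)|\le\sqrt{2\,\mathbf E\mathcal L_S(W_T)}\;\mathcal S+\tfrac12\mathcal S^2.\tag{16}
$$

**Part (a).** Take $\Lambda=28$ in Lemma 5. By (11), $h^J_{k,t}\le e^{56\kappa}|J|+p_{k,t}$. So (7) gives the stability bound with
$$
Y=e^{56\kappa}+\frac1T\sum_{t<T}|p_t|_{\rm av},
$$
and $\|Y\|_{L^r}\le Cre^{112\kappa}$ by Lemma 5. By (15), $\mathcal S\le2\|Y\|_{L^2}G\tau/n$, and the bound on the gap follows.

**Part (b).** Choose $\Lambda$ as in (13). By (11), $F^{\{i\}}_{k,t}\le\frac12+p_{k,t}$. The left-hand side is an integer, so $F^{\{i\}}_{k,t}\le2p_{k,t}$. Then (7) and Cauchy–Schwarz give
$$
\big\|W_T-W_T^{\{i\}}\big\|_F^2\le\frac{\tau^2}{n^2}\cdot\frac2T\sum_{t<T}\big(r_{i,t}^2+4G^2|p_t|_{\rm av}^2\big).
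$$
Average over $i$, using $\frac1n\sum_ir_{i,t}^2\le2\mathcal L_S(W_t)$. With (13) and (15), this yields
$$
\mathcal S^2\le C\frac{\tau^2}{n^2}\big(\mathbf E\bar{\mathcal L}_S+G^2\kappa\big).
$$
By Lemma 2, $\mathbf E\mathcal L_S(W_T)\le\mathbf E\bar{\mathcal L}_S+CG^2\kappa\tau/n^2$. Substituting both bounds into (16) completes the proof. ∎

## D Piecewise Smooth Losses (Proof of Theorem 2)

All runs stay within distance $G\tau$ of $w_0$. We construct deterministic numbers $a_t\ge0$ and random variables $b_t\ge0$, with $a_0=b_0=0$, such that
$$
\|w_t-w_t^J\|\le\frac GnH_t^J,\qquad H_t^J=a_t|J|+b_t,\qquad\text{for all }J.\tag{17}
$$

Suppose that (17) holds at time $t$. Apply Lemma 3 with $\rho^J=\rho(w_t^J,\cdot)$, $\Lambda=28$, $K=28BGa_t$ and $b=28BGb_t$. It gives a variable $X_t$ with $\|X_t\|_{L^2}\le C(1+\gamma a_t)$ and
$$
\#\{j:\rho(w_t,z_j)\le\|w_t-w_t^J\|\}\le28BGH_t^J+X_t .
$$
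For these examples we bound the difference of the two values of $g$ by $2G$. For the others we use condition 2. Thus $A=\frac1n\sum_{j\notin J}\big(g(w_t,z_j)-g(w_t^J,z_j)\big)$ satisfies
$$
\|A\|\le\frac Gn\big(\gamma H_t^J+2X_t\big),\qquad\|w_{t+1}-w_{t+1}^J\|\le\|w_t-w_t^J-\eta A\|+\frac{\eta G|J|}{n}.
$$

**General case.** By the triangle inequality, (17) holds at time $t+1$ with
$$
a_{t+1}=(1+\eta\gamma)a_t+\eta,\qquad b_{t+1}=(1+\eta\gamma)b_t+2\eta X_t .
$$
So $a_t\le\tau e^{\gamma\tau}$ and $\|b_T\|_{L^2}\le C\tau e^{\gamma\tau}(1+\gamma\tau e^{\gamma\tau})\le C\tau e^{3\gamma\tau}$.

**Convex case.** Now $\langle A,w_t-w_t^J\rangle\ge0$, so
$$
\|w_t-w_t^J-\eta A\|\le\frac Gn\Big((H_t^J)^2+\eta^2(\gamma H_t^J+2X_t)^2\Big)^{1/2}.
$$
By the triangle inequality in $\mathbb R^2$, we may take
$$
a_{t+1}=\sqrt{1+\eta^2\gamma^2}\;a_t+\eta,\qquad b_{t+1}^2=b_t^2+\eta^2(\gamma b_t+2X_t)^2 .
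$$
Let $\nu=\gamma^2\eta^2T$. Then $a_t\le\tau e^{\nu/2}$. Also $b_{t+1}^2\le(1+2\eta^2\gamma^2)b_t^2+8\eta^2X_t^2$, whence
$$
\mathbf Eb_T^2\le Ce^{2\nu}\eta^2T\big(1+\gamma^2\tau^2e^\nu\big)\le C\tau^2e^{2\nu}(1+\nu e^\nu)\le C\tau^2e^{4\nu}.
$$
In both cases the theorem follows from (17). ∎

## E Lower Bounds

### E.1 Proof of Proposition 1

Let $\omega$ be a uniform sign and let $\xi$ be independent and uniform on $[-1,1]$. Put $b_0=3/B$. For a small $\alpha\in(0,1]$, set
$$
x=\frac{\omega}{\sqrt2}(1,\alpha\xi),\qquad y=\sqrt m\,b_0+\tau+1,\qquad w_{k,0}=(0,b_0/\alpha),\qquad u_k=\frac1{\sqrt m}.
$$
Write a weight as $(a,b/\alpha)$. If $\alpha\tau/\sqrt m\le b_0/2$, then $b\ge b_0/2$ on the ball in Assumption 2. So (3) holds there with constant $2\sqrt2/b_0\le B$.

Along the run $y-f_{W_t}(x)\ge1$, so the loss equals $y-f_{W_t}(x)-\frac12$. All neurons remain equal to a common $(a_t,b_t/\alpha)$, and
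$$
f_{W_t}(x)=\sqrt{m/8}\,\big(\omega(a_t+b_t\xi)+|a_t+b_t\xi|\big).
$$

Let $h=\eta/\sqrt{8m}$. As $\alpha\to0$, $b_t\to b_0$. Each $a_t$ is a multiple of $h/n$, and almost surely no $b_0\xi_j$ is. So, for almost every sample and all small enough $\alpha$,
$$
a_{t+1}=a_t+h\big(\bar\omega+\Psi(a_t/b_0)\big),\qquad\bar\omega=\frac1n\sum_j\omega_j,\qquad\Psi(v)=\frac1n\sum_j\operatorname{sign}(v+\xi_j).
$$
By bounded convergence, it suffices to bound the gap for this limiting recursion.

Let $D_n$ be the Kolmogorov distance between the empirical and true laws of $\xi$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbf P(D_n>s)\le2e^{-2ns^2}$. The gap is the empirical mean of $f_{W_T}$ minus its population mean. The term $\omega b_0\xi$ contributes zero in expectation. The term $|a_T+b_0\xi|$ is $b_0$-Lipschitz in $\xi$, so it contributes at most $2b_0D_n$ in absolute value. Therefore
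$$
\mathbf E\,\epsilon^{\rm Gen}(W_T)\ge\sqrt{m/8}\,\Big(\mathbf E[a_T\bar\omega]-\frac{Cb_0}{\sqrt n}\Big).\tag{18}
$$

Since $\Psi$ is non-decreasing, $a_T$ is a non-decreasing function of $\bar\omega$ for fixed $(\xi_j)$. By symmetry of $\bar\omega$,
$$
\mathbf E[a_T\bar\omega]=\mathbf E\big[\bar\omega\,\mathbf 1\{\bar\omega>0\}\big(a_T(\bar\omega)-a_T(-\bar\omega)\big)\big],
$$
and the integrand is non-negative.

Consider the event that $\bar\omega\ge5/\sqrt n$ and $D_n\le2/\sqrt n$. It has probability at least $c$ for $n\ge n_0$. On this event,
$$
\bar\omega+\Psi(v)\ge\min\{v,1\}+n^{-1/2}\quad(v\ge0),\qquad-\bar\omega+\Psi(v)<0\quad(v\le0).
$$
The second inequality gives $a_T(-\bar\omega)\le0$. By the first, $v_t=a_t(\bar\omega)/b_0$ increases, and while $v_t\le1$ the quantity $v_t+n^{-1/2}$ grows by a factor of at least $1+h/b_0$ per step. As $h/b_0\ge\eta B/(9\sqrt m)$, the hypothesis gives $v_t\ge1$ by time $\lfloor T/2\rfloor$. Each later step adds at least $h$ to $a_t$, so $a_T(\bar\omega)\ge hT/2$.

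Hence $\mathbf E[a_T\bar\omega]\ge chT/\sqrt n$. The hypothesis also implies $hT/b_0\ge\log n$, so this term dominates in (18) for $n\ge n_0$. Since $\sqrt m\,hT=\tau/\sqrt8$, the result follows. ∎

### E.2 Proof of Proposition 2

Let $x=e_1$ always, and let $y=4$ with probability $3/4$ and $y=-4$ otherwise. Let $s$ and $s'$ be the mean signs of the labels in the original and resampled data. For $n\ge n_0$, with probability at least $c$ we have $s\ge1/4$ and $s'=s+2/n\le3s/2$. Condition on such data, and put $h=s/(4\sqrt m)$ and $h'=s'/(4\sqrt m)$.

Fix $k$ and write $a_l=\langle w_{l,0},e_1\rangle$. Consider the three independent events
$$
u_k<0,\qquad\Big|\sum_{l\ne k}u_l\phi(a_l)\Big|\le1,\qquad h<a_k<h' .
$$
Their probabilities are $1/2$, at least $1/2$ by Chebyshev's inequality, and at least $c/(n\sqrt m)$.

On their intersection both runs keep $|f(e_1)|\le3$, so $\ell'=-\operatorname{sign}(y)$ throughout. While the pre-activation of neuron $k$ is positive, it decreases by $h$ per step in one run and by $h'$ in the other. It stops at $a_k-2h$ and $a_k-h'$, respectively. These differ by $2h-h'\ge1/(32\sqrt m)$. Summing the expected squared differences over $k$ gives $c/(n\sqrt m)$. ∎

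## F Additional Proofs

**Proof of Corollary 1.** For $\tau\le n$, Lemma 2 gives
$$
\mathbf E\mathcal L_S(W_T)\le\mathbf E\Delta_S+CG^2\kappa\tau/n,\qquad\mathbf E\bar{\mathcal L}_S\le3\,\mathbf E\Delta_S+CG^2\kappa .
$$
Add the bound on the gap from Theorem 1(b). ∎

**Proof of Corollary 2.** The Huber loss with threshold $G$ satisfies Assumption 1. It is at most the square loss, so its oracle is at most $\Delta_S$. It has the same value and derivative as the square loss on residuals in $[-G,G]$.

(a) Almost surely the two losses give the same iterates and training errors, on both the original and the resampled data. The bounds on $\mathcal S$ and those of Lemma 2 therefore carry over. Inequality (16) uses only that the loss is smooth and non-negative, so it holds for the square loss. Both claims follow as before.

(b) Run GD with the Huber loss, and let $\mathcal E$ be the event $2\tau Z\le G^2/4$. By Markov's inequality, $\mathbf P(\mathcal E^c)\le C\kappa\tau^2/n^2$. On $\mathcal E$, Lemma 2 and $\mathcal L_S(W_0)\le2C_0^2$ give
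$$
|f_{W_t}(x)-y|\le2C_0+2C_0\sqrt\tau+G/2\le G
$$
for all $t\le T$, for the training examples and for almost every test example. So on $\mathcal E$ the two losses give the same iterates and the same risk, and clipping does not increase that risk. On $\mathcal E^c$ the clipped network has risk at most $2C_0^2\le G^2$. Corollary 1 for the Huber loss completes the proof. ∎

**Proof of Corollary 3.** We use Corollary 8 of Bousquet et al. (2020). Suppose that $H(S,z)\in[0,1]$ changes by at most $\gamma$ when one example of $S$ is replaced. Then, with probability at least $1-\delta$,
$$
\Big|\mathbf E_zH(S,z)-\frac1n\sum_iH(S,z_i)\Big|\le C\gamma\log n\,\log\frac e\delta+C\sqrt{\frac{\log(e/\delta)}n}.
$$

Let $y_\delta=Ce^{112\kappa}\log(e/\delta)$. By the moment bound in Theorem 1(a), the set of samples $\mathcal G=\{Y\le y_\delta\}$ has probability at least $1-\delta/2$. Two samples in $\mathcal G$ that differ exactly on $J$ have the same $W_T^J$. Their outputs are therefore within $\gamma|J|$ of each other, where $\gamma=2y_\delta G\tau/n$.

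With $d_H$ the Hamming distance, take the McShane extension
$$
H(S,z)=\min\Big\{1,\ \inf_{S'\in\mathcal G}\big[\psi(f_{W_T(S')}(x),y)+\gamma\,d_H(S,S')\big]\Big\}.
$$
This function is universally measurable and $\gamma$-Lipschitz in $S$, and it equals $\psi(f_{W_T(S)}(x),y)$ for $S\in\mathcal G$. Apply the cited bound with $\delta/2$. ∎
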